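\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cercle}{\mathbb{S}^1}
\newcommand{\Proba}{\mathbb P}
\newcommand{\Esp}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\pen}{\widehat{\mathrm{pen}}}

\begin{document}

\title[A short proof for censored circular data]{A short proof of optimal adaptive density estimation for censored circular data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the estimation of a density on the circle when each observation is seen only if it falls in a random arc. Conanec, Lacour and Pham Ngoc showed that a penalized least-squares estimator satisfies an oracle inequality and attains the minimax rate over Sobolev classes. We give a short, self-contained proof for the same estimator, models and penalty. The random matrix norm in the penalty also factors out of the stochastic error, so it never has to be compared with a deterministic counterpart. The remaining work is a union bound over the endpoints of the arcs and an induction on the observations. The proof also covers unbounded square-integrable densities, and the matching lower bound is obtained for every positive smoothness.
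\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Angles, compass directions and times of day are naturally recorded as points of a circle, and their statistical analysis is surveyed in Mardia \& Jupp (2000). Since the circle has no natural order, censoring is described there by arcs. In the model of Jammalamadaka \& Mangalam (2009), each individual comes with a random window, and its position is revealed only when it lies in that window.

Conanec (2025) estimated the density $f$ in this model by a quotient of two estimators. Conanec, Lacour \& Pham Ngoc (2025), abbreviated CLP below, then introduced a least-squares estimator on trigonometric spaces. Its dimension $D_m$ is selected with a penalty proportional to $\|\hat G_m^{-1}\|_{op}D_m/n$, where $\hat G_m$ is an empirical Gram matrix. Their main result, Theorem 4.5, is an oracle inequality for the mean integrated squared error (MISE). With their lower bound, it shows that the procedure is adaptive and minimax optimal.

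The proof in CLP is the only one we know. Its upper bounds take about sixteen pages (Sections 6.3--6.5). It first treats a penalty built on the unknown matrix $G_m=\Esp\hat G_m$, using a conditionally centered version of Talagrand's inequality (Talagrand (1996), Klein \& Rio (2005)). It then passes from $G_m^{-1}$ to $\hat G_m^{-1}$ with a perturbation result of Comte \& Genon-Catalot (2020). Both stages rely on a uniform deviation bound from Conanec (2025), which comes from the Dvoretzky--Kiefer--Wolfowitz inequality.

This paper proves the oracle inequality in about two pages without any of these results. The main observation is that $\|\hat G_m^{-1}\|_{op}$ is exactly the cost of passing from the squared empirical norm to the squared $\mathbb L^2$ norm on the model. It therefore multiplies the noise just as it multiplies the penalty, and the matrix $G_m$ is not needed. Two facts remain to be proved.
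\begin{itemize}
\item With high probability, every point lies in a fixed proportion of the windows. It is enough to check this at their $n$ right endpoints.
\item The Euclidean norm of the noise vector rarely exceeds a constant times $\sqrt{D_m/n}$. This follows by adding one observation at a time and using $e^x\le 1+x+x^2$ for $|x|\le1$.
\end{itemize}
The bound for a fixed model is the special case of a collection with one element. We also include a short proof of the lower bound, so that all three theorems of CLP are recovered. The hypotheses are slightly weaker than theirs: $f\in\mathbb L^2$ replaces $f\in\mathbb L^\infty$, the penalty constant may be any $\kappa\ge27$ instead of $\kappa>32$, and the lower bound holds for smoothness $\beta>0$ instead of $\beta\ge1/2$.

Several ingredients are borrowed, although all are proved here. The estimator and the decomposition of its contrast are those of CLP, and its truncation follows Baraud (2002). The comparison of penalized contrasts, and the use of $\|f\|_2$ to bound variances, are standard in model selection; see Birg\'e \& Massart (1997). Looking for gaps at the endpoints of random arcs goes back to Stevens (1939). The square-root potential in Lemma~\ref{lem:vector} comes from the online strategy of Abernethy, Bartlett, Rakhlin \& Tewari (2008), and the derivation of tail bounds from such pathwise inequalities is developed in Rakhlin \& Sridharan (2017). Finer bounds for Hilbert-valued martingales can be found in Janz (2026). The lower bound is the classical hypercube argument of Assouad (1983); see also Tsybakov (2009). Our contribution is the reduction that makes these elementary tools sufficient.

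Section~\ref{sec:model} recalls the model and Section~\ref{sec:lower} states the lower bound. Section~\ref{sec:results} defines the estimator and states the upper bounds. The proofs are in Section~\ref{sec:proofs}. As the procedure is unchanged, we refer to CLP for simulations.

\section{Definition of the model}\label{sec:model}

\subsection{Circular context}

We identify $\cercle$ with $\mathbb R/2\pi\mathbb Z$, equipped with Lebesgue measure. For $l\neq u$, the closed arc running anticlockwise from $l$ to $u$ is written $[l,u]$, and $[l,u)$ is this arc without $u$. The scalar product and norm of $\mathbb L^2(\cercle)$ are $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$. We use the orthonormal basis
\[
\varphi_0=\frac1{\sqrt{2\pi}},\qquad
\varphi_{2j-1}(x)=\frac{\cos (jx)}{\sqrt\pi},\qquad
\varphi_{2j}(x)=\frac{\sin (jx)}{\sqrt\pi}\qquad(j\ge1).
\]

\subsection{The circular censor model}

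Let $X_1,\dots,X_n$ be independent with density $f\in\mathbb L^2(\cercle)$. Let $(L_i,U_i)_{1\le i\le n}$ be independent copies of a pair $(L,U)$ of points of $\cercle$, independent of $(X_i)_{1\le i\le n}$, with $L\neq U$ almost surely. The law of $(L,U)$ does not depend on $f$ and may have atoms. Put $\Delta_i=\one_{\{X_i\in[L_i,U_i]\}}$. The data consist of $L_i$, $U_i$ and $\Delta_i$ for every $i$, together with $X_i$ when $\Delta_i=1$.

\section{Lower bound}\label{sec:lower}

For $\beta,R>0$, set $\alpha_0=0$ and $\alpha_{2j-1}=\alpha_{2j}=(2j)^\beta$ for $j\ge1$. The Sobolev class $W(\beta,R)$ is the set of densities $f\in\mathbb L^2(\cercle)$ such that
\[
\sum_{j\ge0}\alpha_j^2\langle f,\varphi_j\rangle_2^2<\frac{R^2}{\pi^{2\beta}}.
\]

\begin{theorem}\label{thm:lower}
Let $\beta,R>0$. There is $c>0$, depending only on $\beta$ and $R$, such that for every $n\ge1$, every law of $(L,U)$ and every estimator $\hat f$,
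\[
\sup_{f\in W(\beta,R)}\Esp_f\|\hat f-f\|_2^2\ \ge\ c\,n^{-\frac{2\beta}{2\beta+1}}.
\]
\end{theorem}

This contains Theorem 3.1 of CLP. It is proved in Section~\ref{sec:prooflower}.

\section{Estimator and results}\label{sec:results}

\subsection{Estimator procedure}

The coverage probability and its empirical version are
\[
\sigma(x)=\Proba(x\in[L,U]),\qquad
\hat\sigma(x)=\frac1n\sum_{i=1}^n\one_{\{x\in[L_i,U_i]\}}.
\]
As in CLP, the upper bounds use the following condition.

\smallskip
\noindent\textit{Assumption} (A): $\inf_{x\in\cercle}\sigma(x)\ge\sigma_0$ for some $\sigma_0>0$.
\smallskip

Let $n\ge4$ and $\mathcal M_n=\{1,\dots,\lfloor n/2\rfloor-1\}$. For $m\in\mathcal M_n$, let $S_m$ be the span of $\varphi_0,\dots,\varphi_{2m}$. Its dimension is $D_m=2m+1\le n$, and $f_m$ denotes the orthogonal projection of $f$ onto it. The empirical seminorm, the Gram matrix and the contrast are
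\[
\|t\|_{n,\sigma}^2=\int_{\cercle}t^2\hat\sigma,\qquad
\hat G_m=\Big(\int_{\cercle}\varphi_j\varphi_k\hat\sigma\Big)_{0\le j,k\le 2m},\qquad
\zeta(t)=\|t\|_{n,\sigma}^2-\frac2n\sum_{i=1}^n\Delta_it(X_i).
\]
A nonzero trigonometric polynomial has finitely many zeros, while $[L_1,U_1]$ has positive length almost surely. Hence $\hat G_m$ is almost surely positive definite, and $\zeta$ has a unique minimizer $\mathring f_m$ on $S_m$. The estimator of CLP is
\[
\tilde f_m=\mathring f_m\,\one_{\{\|\mathring f_m\|_2^2\le n^2\}}.
\]

\subsection{MISE upper bound}

Throughout, $C$ denotes a numerical constant.

\begin{theorem}\label{thm:fixed}
Let $f\in\mathbb L^2(\cercle)$ and let Assumption (A) hold. For every $m\in\mathcal M_n$,
\[
\Esp\|\tilde f_m-f\|_2^2\le\frac{8}{\sigma_0^2}\Big(\|f-f_m\|_2^2+27\,\frac{D_m}n\Big)+\frac{C\|f\|_2^4}{\sigma_0^4\,n}.
\]
\end{theorem}

Any density satisfies $\|f\|_2^2\le\|f\|_\infty$, so this implies the risk bound in Theorem 4.3 of CLP. The proof is in Section~\ref{sec:proofrest}.

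\subsection{Adaptive estimation procedure}

We write $\|\cdot\|_{op}$ for the Euclidean operator norm. Ties in the minimization below may be broken in any measurable way.

\begin{theorem}\label{thm:main}
Let $f\in\mathbb L^2(\cercle)$ and let Assumption (A) hold. Fix $\kappa\ge27$ and a nonempty set $\mathcal M\subset\mathcal M_n$. Let $\hat m$ minimize $\zeta(\mathring f_m)+\pen(m)$ over $m\in\mathcal M$, where
\[
\pen(m)=\kappa\,\frac{\|\hat G_m^{-1}\|_{op}}{2\pi}\,\frac{D_m}{n}.
\]
Then
\[
\Esp\|\tilde f_{\hat m}-f\|_2^2\le\frac{8}{\sigma_0^2}\min_{m\in\mathcal M}\Big(\|f-f_m\|_2^2+\kappa\frac{D_m}n\Big)+\frac{C\|f\|_2^4}{\sigma_0^4\,n}.
\]
\end{theorem}

The proof is in Section~\ref{sec:proofmain}. Taking $\mathcal M=\mathcal M_n$ gives Theorem 4.5 of CLP, with $K(\sigma_0)=8/\sigma_0^2$ and $\tilde K(\sigma_0,\|f\|_\infty)=C\|f\|_\infty^2/\sigma_0^4$ in their notation. Their intermediate Proposition 4.4, whose penalty depends on unknown quantities, is neither used nor reproved.

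\begin{corollary}\label{cor:rate}
Let Assumption (A) hold, fix $\kappa\ge27$ and take $\mathcal M=\mathcal M_n$. For all $\beta,R>0$,
\[
\sup_{f\in W(\beta,R)}\Esp_f\|\tilde f_{\hat m}-f\|_2^2=\mathcal O\big(n^{-\frac{2\beta}{2\beta+1}}\big).
\]
The same holds for $\tilde f_{m_n}$ if $m_n$ is deterministic and $D_{m_n}$ is of exact order $n^{1/(2\beta+1)}$.
\end{corollary}

The proof is in Section~\ref{sec:proofrest}. By Theorem~\ref{thm:lower}, the estimator $\tilde f_{\hat m}$ thus attains the minimax rate on every class $W(\beta,R)$ without knowledge of $\beta$, $R$ or $\sigma_0$.

\section{Proofs}\label{sec:proofs}

\subsection{Notation for the proofs}

The Euclidean norm and scalar product are written $|y|$ and $u\cdot y$. We set
\[
\vec\varphi_m=(\varphi_0,\dots,\varphi_{2m}),\qquad
d_m=\sqrt{\frac{D_m}{2\pi}},\qquad
\rho_m=\|\hat G_m^{-1}\|_{op},\qquad q=\|f\|_2 .
\]
Then $\pen(m)=\kappa\rho_md_m^2/n$, and $|\vec\varphi_m(x)|=d_m$ for all $x$ because $\cos^2+\sin^2=1$. Since $\int f=1$, the Cauchy--Schwarz inequality gives $q\ge(2\pi)^{-1/2}>1/4$. Since $1/\rho_m$ is the smallest eigenvalue of $\hat G_m$,
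\begin{equation}\label{eq:rho}
\rho_m=\max_{t\in S_m\setminus\{0\}}\frac{\|t\|_2^2}{\|t\|_{n,\sigma}^2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

We allow $\hat f$ to depend on the complete sample $(X_i,L_i,U_i)_{i\le n}$. This only enlarges the class of estimators, and it avoids computing the censored likelihood.

Fix a smooth function $\psi$ on $\mathbb R$ with compact support in $(0,2\pi)$, $\int\psi=0$ and $\int\psi^2=1$. Let $K=\lceil n^{1/(2\beta+1)}\rceil$. The functions $\psi_j(x)=\sqrt K\,\psi(Kx-2\pi j)$, $0\le j<K$, are orthonormal and have disjoint supports in $(0,2\pi)$. For $a>0$ and $\varepsilon\in\{-1,1\}^K$, put
\[
\gamma=aK^{-\beta-1/2},\qquad g_\varepsilon=\gamma\sum_j\varepsilon_j\psi_j,\qquad f_\varepsilon=\frac1{2\pi}+g_\varepsilon .
\]
Then $\int f_\varepsilon=1$ and $\|g_\varepsilon\|_\infty\le a\|\psi\|_\infty$. With $r=\lceil\beta\rceil$, every frequency $l$ satisfies $l^{2\beta}\le K^{2\beta}(1+(l/K)^{2r})$. Parseval's identity therefore gives
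\[
\sum_{j}\alpha_j^2\langle f_\varepsilon,\varphi_j\rangle_2^2
\le(2K)^{2\beta}\big(\|g_\varepsilon\|_2^2+K^{-2r}\|g_\varepsilon^{(r)}\|_2^2\big)
=4^\beta a^2\big(1+\|\psi^{(r)}\|_2^2\big).
\]
Choose $a=a(\beta,R)$ so small that $a^2\le1/(4\pi)$ and that, for all $n$ and $\varepsilon$, we have $f_\varepsilon\ge1/(4\pi)$ and $f_\varepsilon\in W(\beta,R)$.

Fix $j$ and all signs except $\varepsilon_j$, and let $f_\pm$ correspond to $\varepsilon_j=\pm1$. Then
\[
\int\sqrt{f_+f_-}=1-\frac12\int\frac{(f_+-f_-)^2}{(\sqrt{f_+}+\sqrt{f_-})^2}\ge1-2\pi\gamma^2 .
\]
The complete sample has density $p_\pm=\prod_if_\pm(x_i)$ with respect to $\mu=(\mathrm dx\otimes\Proba_{(L,U)})^{\otimes n}$. As $n\gamma^2\le a^2$, we get $\int\sqrt{p_+p_-}\dd\mu\ge1-2\pi n\gamma^2\ge1/2$. Now let $e_\pm=\langle\hat f-f_\pm,\psi_j\rangle_2$, so that $2\gamma\le|e_+|+|e_-|$. Multiplying by $\sqrt{p_+p_-}$, integrating and using the Cauchy--Schwarz inequality yields
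\[
\gamma\le(\Esp_{f_+}e_+^2)^{1/2}+(\Esp_{f_-}e_-^2)^{1/2},
\qquad\text{hence}\qquad
\tfrac12\big(\Esp_{f_+}e_+^2+\Esp_{f_-}e_-^2\big)\ge\gamma^2/4 .
\]
Average over the other signs and sum over $j$. By Bessel's inequality and $K\le2n^{1/(2\beta+1)}$,
\[
2^{-K}\sum_\varepsilon\Esp_{f_\varepsilon}\|\hat f-f_\varepsilon\|_2^2\ge\frac{K\gamma^2}4\ge\frac{a^2}{4^{\beta+1}}\,n^{-\frac{2\beta}{2\beta+1}}.
\]
The supremum over $W(\beta,R)$ is at least this average. \qed

\subsection{A lemma on \texorpdfstring{$\hat\sigma$}{the coverage}}

\begin{lemma}\label{lem:cover}
Under Assumption (A), the event $\Xi=\{\min_x\hat\sigma(x)\ge\sigma_0/2\}$ satisfies
\[
\Proba(\Xi^c)\le2ne^{-n\sigma_0/8}.
\]
\end{lemma}

\begin{proof}
Let $N(x)=\sum_i\one_{\{x\in[L_i,U_i)\}}$, so that $N\le n\hat\sigma$. As $x$ moves anticlockwise, $N$ is a right-continuous step function that can jump down only at $U_1,\dots,U_n$. Its minimum is therefore attained at one of these points.

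By dominated convergence, $\Proba(x\in[L,U))=\lim_{h\downarrow0}\sigma(x+h)\ge\sigma_0$ for every $x$. So, given $U_j$, the variable $N(U_j)$ is binomial with $n-1$ trials and success probability at least $\sigma_0$. Markov's inequality and $1-e^{-1}\ge5/8$ give
\[
\Proba\big(N(U_j)<n\sigma_0/2\big)\le e^{n\sigma_0/2}\,\Esp e^{-N(U_j)}
\le e^{n\sigma_0/2}\big(1-\tfrac58\sigma_0\big)^{n-1}\le e^{5/8}e^{-n\sigma_0/8}.
\]
Sum over $j$ and use $e^{5/8}<2$.
\end{proof}

\subsection{Lemmas on the noise}

\subsubsection{A sum of independent vectors}

\begin{lemma}\label{lem:vector}
Let $0<b\le\sqrt n$ and $v\ge0$. Let $y_1,\dots,y_n$ be independent centered random vectors in $\mathbb R^D$ such that $|y_i|\le b/\sqrt n$, and $\Esp(u\cdot y_i)^2\le v/n$ whenever $|u|\le1$. Then, for $0\le\lambda\le1$,
\[
\Esp\exp\big(\lambda(|y_1+\dots+y_n|-b)\big)\le e^{\lambda^2v}.
\]
\end{lemma}

\begin{proof}
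Put $s_i=y_1+\dots+y_i$ and $F_i=\big(|s_i|^2+b^2(1-i/n)\big)^{1/2}$, so that $F_0=b$ and $F_n=|s_n|$. For $1\le i\le n$ we have $F_{i-1}>0$. The vector $u_i=s_{i-1}/F_{i-1}$ depends only on $y_1,\dots,y_{i-1}$ and has norm at most $1$. Moreover,
\[
F_i-F_{i-1}\le\frac{F_i^2-F_{i-1}^2}{2F_{i-1}}
=\frac{2s_{i-1}\cdot y_i+|y_i|^2-b^2/n}{2F_{i-1}}\le u_i\cdot y_i .
\]
Since $|\lambda u_i\cdot y_i|\le1$ and $e^x\le1+x+x^2$ on $[-1,1]$,
\[
\Esp\big(e^{\lambda(F_i-F_{i-1})}\,\big|\,y_1,\dots,y_{i-1}\big)\le1+\lambda^2v/n .
\]
By induction, $\Esp e^{\lambda(F_n-F_0)}\le(1+\lambda^2v/n)^n\le e^{\lambda^2v}$.
\end{proof}

\subsubsection{A bound for all models at once}

For $m\in\mathcal M_n$, define
\[
y_{i,m}=\frac1{\sqrt n}\Big(\Delta_i\vec\varphi_m(X_i)-\int_{[L_i,U_i]}\vec\varphi_m f\Big),
\qquad Z_m=\Big|\sum_{i=1}^ny_{i,m}\Big| .
\]

\begin{lemma}\label{lem:noise}
The variable $T=\sum_{m\in\mathcal M_n}Z_m^2\one_{\{Z_m>3d_m\}}$ satisfies $\Esp T\le10^6q^4$.
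\end{lemma}

\begin{proof}
Fix $m$. The integral in $y_{i,m}$ equals $\Esp(\Delta_i\vec\varphi_m(X_i)\mid L_i,U_i)$. Thus the $y_{i,m}$ are independent and centered, with norm at most $2d_m/\sqrt n$. For $|u|\le1$, put $t=u\cdot\vec\varphi_m$. Subtracting a conditional expectation does not increase a second moment, so
\[
n\,\Esp(u\cdot y_{i,m})^2\le\int t^2f\le\|t\|_\infty\|t\|_2\|f\|_2\le d_mq .
\]
Lemma~\ref{lem:vector}, with $b=2d_m\le\sqrt n$, $v=d_mq$ and $\lambda=1/(4q)<1$, gives
\[
\Esp\exp\Big(\frac{Z_m-2d_m}{4q}\Big)\le\exp\Big(\frac{d_m}{16q}\Big).
\]
If $Z_m>3d_m$, then $Z_m/6\le(Z_m-2d_m)-d_m/2$. As $x^2\le e^x$ for $x\ge0$, it follows that
\[
\Esp\big(Z_m^2\one_{\{Z_m>3d_m\}}\big)
\le(24q)^2\,\Esp\big(e^{Z_m/(24q)}\one_{\{Z_m>3d_m\}}\big)
\le(24q)^2e^{-d_m/(16q)} .
\]
Finally $d_m\ge\sqrt{m/\pi}$, and therefore
\[
\Esp T\le(24q)^2\int_0^\infty e^{-\sqrt{x/\pi}/(16q)}\dd x=2\pi(24q)^2(16q)^2\le10^6q^4 .\qedhere
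\]
\end{proof}

\subsection{Upper bound}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

Fix $m\in\mathcal M$ and put
\[
k=\max(m,\hat m),\qquad A=\|\mathring f_{\hat m}-f\|_{n,\sigma},\qquad
B=\|f_m-f\|_{n,\sigma},\qquad z=Z_k\sqrt{\rho_k/n}.
\]

\smallskip
\noindent\textit{Step 1: the empirical loss.}
Expanding the square gives
\[
\zeta(t)=\|t-f\|_{n,\sigma}^2-\|f\|_{n,\sigma}^2-2\nu(t),\qquad
\nu(t)=\frac1n\sum_{i=1}^n\Big(\Delta_it(X_i)-\int_{[L_i,U_i]}tf\Big).
\]
If $t=u\cdot\vec\varphi_k\in S_k$, then $\nu(t)=n^{-1/2}\,u\cdot\sum_iy_{i,k}$ and $|u|=\|t\|_2$. By \eqref{eq:rho},
\[
|\nu(t)|\le n^{-1/2}Z_k\|t\|_2\le z\|t\|_{n,\sigma}.
\]
We apply this to $t=\mathring f_{\hat m}-f_m\in S_k$. The definitions of $\hat m$ and $\mathring f_m$ give $\zeta(\mathring f_{\hat m})+\pen(\hat m)\le\zeta(f_m)+\pen(m)$, whence
\begin{align*}
A^2&\le B^2+2z(A+B)+\pen(m)-\pen(\hat m)\\
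&\le\tfrac12A^2+2B^2+3z^2+\pen(m)-\pen(\hat m).
\end{align*}
The same random factor $\rho_k$ appears in $z^2$ and in $\pen(k)$. Since $Z_k^2\le9d_k^2+T$, $\kappa\ge27$ and $k\in\{m,\hat m\}$,
\[
3z^2\le\pen(k)+\frac{3\rho_kT}n\le\pen(m)+\pen(\hat m)+\frac{3\rho_kT}n .
\]
Consequently, almost surely,
\begin{equation}\label{eq:path}
A^2\le4B^2+4\,\pen(m)+\frac{6\rho_kT}n .
\end{equation}

\smallskip
\noindent\textit{Step 2: the $\mathbb L^2$ loss.}
On the event $\Xi$ of Lemma~\ref{lem:cover}, every $t\in\mathbb L^2(\cercle)$ satisfies $\|t\|_2^2\le(2/\sigma_0)\|t\|_{n,\sigma}^2$. In particular $\rho_m,\rho_k\le2/\sigma_0$ there. Also $B\le\|f-f_m\|_2$, because $\hat\sigma\le1$. So on $\Xi$, inequality \eqref{eq:path} gives
\begin{equation}\label{eq:good}
\|\mathring f_{\hat m}-f\|_2^2\le\frac8{\sigma_0}\|f-f_m\|_2^2+\frac{8\kappa D_m}{\pi\sigma_0^2\,n}+\frac{24\,T}{\sigma_0^2\,n}.
\end{equation}

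\smallskip
\noindent\textit{Step 3: the truncation.}
If $\|\mathring f_{\hat m}\|_2>n$, then $\|\tilde f_{\hat m}-f\|_2=q$. In that case, either $n\ge2q$ and $q\le\|\mathring f_{\hat m}-f\|_2$, or $n<2q$ and $q^2\le2q^3/n$. Hence we always have
\[
\|\tilde f_{\hat m}-f\|_2^2\le\|\mathring f_{\hat m}-f\|_2^2+2q^3/n .
\]
We use this and \eqref{eq:good} on $\Xi$. On $\Xi^c$ we use $\|\tilde f_{\hat m}-f\|_2\le n+q\le5nq$. Since $\sigma_0\le1$, Lemmas~\ref{lem:cover} and~\ref{lem:noise} yield
\[
\Esp\|\tilde f_{\hat m}-f\|_2^2\le\frac8{\sigma_0^2}\Big(\|f-f_m\|_2^2+\kappa\frac{D_m}n\Big)
+\frac{24\cdot10^6q^4}{\sigma_0^2\,n}+\frac{2q^3}n+50q^2n^3e^{-n\sigma_0/8}.
\]
As $q>1/4$ and $e^{-x}\le24x^{-4}$ for $x>0$, the last three terms sum to at most $Cq^4/(\sigma_0^4n)$. Taking the minimum over $m\in\mathcal M$ ends the proof. \qed

\subsubsection{Proofs of Theorem~\ref{thm:fixed} and Corollary~\ref{cor:rate}}\label{sec:proofrest}

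Theorem~\ref{thm:fixed} is Theorem~\ref{thm:main} with $\mathcal M=\{m\}$ and $\kappa=27$.

Now let $f\in W(\beta,R)$. Since $\alpha_j\ge j^\beta$ and $\langle f,\varphi_0\rangle_2^2=1/(2\pi)$,
\[
\|f-f_m\|_2^2=\sum_{j\ge D_m}\langle f,\varphi_j\rangle_2^2\le R^2D_m^{-2\beta},
\qquad \|f\|_2^2\le\frac1{2\pi}+R^2 .
\]
Any sequence $m_n$ with $D_{m_n}$ of exact order $n^{1/(2\beta+1)}$ lies in $\mathcal M_n$ for large $n$. With $m=m_n$, the bounds of Theorems~\ref{thm:fixed} and~\ref{thm:main} are $\mathcal O(n^{-2\beta/(2\beta+1)})$, uniformly over $W(\beta,R)$. \qed

\section*{Bibliography}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{3pt}}

\item Abernethy, J., Bartlett, P. L., Rakhlin, A., \& Tewari, A. (2008). Optimal strategies and minimax lower bounds for online convex games. \textit{Proceedings of the 21st Conference on Learning Theory}.

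\item Assouad, P. (1983). Deux remarques sur l'estimation. \textit{C. R. Acad. Sci. Paris, S\'er. I}, 296, 1021--1024.

\item Baraud, Y. (2002). Model selection for regression on a random design. \textit{ESAIM: Probability and Statistics}, 6, 127--146.

\item Birg\'e, L., \& Massart, P. (1997). From model selection to adaptive estimation. In \textit{Festschrift for Lucien Le Cam} (pp. 55--87). Springer.

\item Comte, F., \& Genon-Catalot, V. (2020). Regression function estimation as a partly inverse problem. \textit{Annals of the Institute of Statistical Mathematics}, 72, 1023--1054.

\item Conanec, N. (2025). Nonparametric estimation for censored circular data. arXiv:2508.06150.

\item Conanec, N., Lacour, C., \& Pham Ngoc, T. M. (2025). Nonparametric optimal density estimation for censored circular data. arXiv:2512.07380.

\item Jammalamadaka, S. R., \& Mangalam, V. (2009). A general censoring scheme for circular data. \textit{Statistical Methodology}, 6, 280--289.

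\item Janz, D. (2026). Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.

\item Klein, T., \& Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \textit{Annals of Probability}, 33, 1060--1077.

\item Mardia, K. V., \& Jupp, P. E. (2000). \textit{Directional Statistics}. Wiley.

\item Rakhlin, A., \& Sridharan, K. (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. \textit{Proceedings of the 30th Conference on Learning Theory}. arXiv:1510.03925.

\item Stevens, W. L. (1939). Solution to a geometrical problem in probability. \textit{Annals of Eugenics}, 9, 315--320.

\item Talagrand, M. (1996). New concentration inequalities in product spaces. \textit{Inventiones Mathematicae}, 126, 505--563.

\item Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.

\end{list}

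\end{document}
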